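# A Direct Proof of the Saddle-Point Formula for Bayesian Portfolio Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian investor chooses the portfolio with the largest posterior expected utility. For exponential utility, Nguyen, Ridgway and Vernade (2024) express this choice as a min-max problem over portfolios and probability measures. Their proof applies the Donsker–Varadhan formula and then changes the reference measure. We observe that these two steps undo each other, and give a proof of a few lines that uses neither. It needs only the sign of $\int_1^x\log t\,\mathrm dt$, and it holds for every model and decision set for which the formula is defined. We also correct a misprinted constant in the statement, and show that on a convex decision set the solution satisfies both saddle-point inequalities.

## 1 Introduction

Since Markowitz (1952), choosing a portfolio $\delta$ from a set $\mathcal D\subset\mathbb R^d$ has been understood as a compromise between expected gain and risk. One way to encode this compromise is to score a vector of returns $y$ by the exponential utility
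$$
u_\lambda(y,\delta)=\frac1\lambda\big(1-e^{-\lambda\delta^\top y}\big),\qquad\lambda>0. \tag{1}
$$
For Gaussian returns, averaging (1) gives a mean-variance criterion. Under a Bayesian predictive distribution the average is rarely explicit, which motivates variational reformulations. Lacoste-Julien et al. (2011) adapted variational Bayes (VB) to decision problems, and Jaiswal et al. (2019) derived a min-max formulation of the log-exponential posterior risk. The main theorem of Nguyen, Ridgway and Vernade (2024, Theorem 1), henceforth NRV, is such a formulation for portfolios.

The proofs we know, including those of Jaiswal et al. and NRV, go through the variational formula of Donsker and Varadhan (1983). The shortest standard proof of that formula combines a change-of-measure identity with the positivity of relative entropy (Alquier, 2024, Lemma 2.2; see also Dupuis and Ellis, 1997, Proposition 1.4.2). To reach their theorem, NRV then apply the same identity in the opposite direction.

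**Contributions.** We prove NRV's theorem without the variational formula and without either use of the identity (**Section 3.1**). The one remaining ingredient is Gibbs' inequality, which is classical (Kullback and Leibler, 1951). So is its proof through $x\log x-x+1$, a function used in this context by Léonard (2012), for example. NRV themselves name the maximizing measure in the last line of their proof. Our contribution is to show that checking this maximizer directly is the whole proof; **Appendix A** compares the two arguments. The rest of the paper is not needed for the theorem. It recovers the objective used in VB (**Section 3.2**), examines the constant and the domain of the statement (**Section 4**), and gives two further short arguments (**Section 5**).

**Notations.** We write $\mathcal M$ for the set of probability measures on $\mathbb R^d\times\Theta$, where $\Theta$ is any measurable space. The Kullback–Leibler divergence is $\mathrm{KL}(\rho,\pi)=\int g\log g\,\mathrm d\pi$ if $\rho$ has a density $g$ with respect to $\pi$, and $+\infty$ otherwise, with $0\log0=0$. Every $\operatorname{argmin}$ is a set, possibly empty. Gaussian and Wishart laws are denoted $\mathcal N$ and $\mathcal W$.

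## 2 Problem Setting

Let $H_n=(Y_1,\dots,Y_n)$ be the observed returns, $Y=Y_{n+1}$ the next return, and $\theta\in\Theta$ the model parameter. Let $\pi_n\in\mathcal M$ be the law of $(Y,\theta)$ given $H_n$. Its first marginal is the posterior predictive distribution, and we assume nothing about its form. Put
$$
M_\delta=\mathbb E_{\pi_n}\big[e^{-\lambda\delta^\top Y}\big]\in(0,+\infty].
$$
The posterior expected utility of $\delta$ is $(1-M_\delta)/\lambda$, so the *Bayesian decisions* are the points
$$
\delta^*\in\operatorname*{argmin}_{\delta\in\mathcal D}M_\delta. \tag{2}
$$
When $M_\delta<\infty$, we define
$$
\mathrm d\tilde\pi_\delta=\frac{e^{-\lambda\delta^\top Y}}{M_\delta}\,\mathrm d\pi_n,\qquad Z_\delta=\log M_\delta. \tag{3}
$$
The probability measure $\tilde\pi_\delta$ is the one NRV call $\tilde\pi_n$.

## 3 The Bayesian Decision as a Min-Max Problem

### 3.1 Main Observation

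**Theorem 1** (NRV, Theorem 1, with the constant corrected). *Let $\mathcal D\subset\mathbb R^d$ be any set on which $M_\delta<\infty$. Then*
$$
\operatorname*{argmin}_{\delta\in\mathcal D}M_\delta=\operatorname*{argmin}_{\delta\in\mathcal D}\ \max_{\rho\in\mathcal M}\big\{-\mathrm{KL}(\rho,\tilde\pi_\delta)+Z_\delta\big\}. \tag{4}
$$
*The inner maximum equals $Z_\delta$ and is attained only at $\rho=\tilde\pi_\delta$.*

*Proof.* If $\rho$ has no density with respect to $\tilde\pi_\delta$, the divergence in (4) is $+\infty$. If it has a density $g$, then $\int g\,\mathrm d\tilde\pi_\delta=1$, so
$$
\mathrm{KL}(\rho,\tilde\pi_\delta)=\int(g\log g-g+1)\,\mathrm d\tilde\pi_\delta=\int\Big(\int_1^{g}\log t\,\mathrm dt\Big)\mathrm d\tilde\pi_\delta .
$$
Since $\log t$ has the sign of $t-1$, the inner integral is zero where $g=1$ and positive elsewhere. Thus the divergence is zero at $\rho=\tilde\pi_\delta$ and positive at every other $\rho$. The maximum in (4) is therefore $Z_\delta=\log M_\delta$, which has the same minimizers as $M_\delta$. $\square$

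**Remark 1 (The constant).** NRV print $Z_\delta=-M_\delta$. Their own equation (7) requires $Z_\delta=\log M_\delta$, as Proposition 1(i) below confirms, so (3) is the intended definition. With the printed constant the theorem is false (Section 4.1). Our proof works unchanged for any strictly increasing function of $M_\delta$, so it also covers the other natural correction, $Z_\delta=+M_\delta$.

**Remark 2 (The hypothesis).** Finiteness of $M_\delta$ is not an added assumption. It is needed to define $\tilde\pi_\delta$, and it is the hypothesis of the lemma NRV apply. If it holds only on a nonempty part of $\mathcal D$, the other decisions have expected utility $-\infty$ and can be discarded without changing (2).

### 3.2 The Variational Bayes Objective

For computation, one wants a form of the objective that does not contain $M_\delta$. NRV obtain it along the way; we check here that nothing is lost by our route. Let $\mathcal M_1=\{\rho\in\mathcal M:\mathbb E_\rho\|Y\|<\infty\}$, and for $\rho\in\mathcal M_1$ set
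$$
f_n(\delta,\rho)=-\lambda\delta^\top\mathbb E_\rho[Y]-\mathrm{KL}(\rho,\pi_n). \tag{5}
$$
VB maximizes $f_n(\delta,\cdot)$ over a subfamily, such as the product (mean-field) measures. The classical Donsker–Varadhan formula for (5) is now a consequence of Theorem 1.

**Proposition 1.** *Let $\delta\in\mathbb R^d$.*

*(i) If $M_\delta<\infty$, then $f_n(\delta,\rho)=-\mathrm{KL}(\rho,\tilde\pi_\delta)+Z_\delta$ for all $\rho\in\mathcal M_1$.*

*(ii) Whether or not $M_\delta$ is finite, $\sup_{\rho\in\mathcal M_1}f_n(\delta,\rho)=\log M_\delta$.*

The proofs of all propositions are in Appendix B.

## 4 Application to Specific Statistical Models

Two models show that Remarks 1 and 2 concern the statement itself, and so apply to any proof of it.

### 4.1 Gaussian-Gaussian

Take $d=\lambda=n=1$, with $Y_t\mid\mu$ i.i.d. $\mathcal N(\mu,1)$, prior $\mu\sim\mathcal N(0,1)$, and observation $Y_1=0$. The predictive law is $\mathcal N(0,3/2)$, so $M_\delta=e^{3\delta^2/4}$. On $\mathcal D=[0,1]$ the Bayesian decision is $0$. With the printed constant, the inner maximum in (4) would be $-e^{3\delta^2/4}$, which is minimized at $1$, the worst decision.

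### 4.2 Gaussian-Wishart

Consider models of the form
$$
Y_t\mid Y_1,\dots,Y_{t-1},b,\Lambda\ \sim\ \mathcal N\big(m_t(b),\Lambda^{-1}\big),\qquad\Lambda\sim\mathcal W(\nu_0,\psi_0), \tag{6}
$$
with $\nu_0>d-1$ and $\psi_0$ positive definite. Here $b$ is a Gaussian vector independent of $\Lambda$, and $m_t$ is linear in $b$, with coefficients that may depend on earlier observations. This covers the Gaussian-Wishart, autoregressive and Gaussian process models of NRV, with $\Lambda$ a precision matrix as in their derivations.

**Proposition 2.** *In model (6), for every dataset and every $\delta\ne0$, the supremum of $f_n(\delta,\cdot)$ over product measures $\rho_y\otimes\rho_b\otimes\rho_\Lambda\in\mathcal M_1$ is $+\infty$. In particular, $M_\delta=+\infty$.*

That an unknown variance can make expected utility diverge is well known (Geweke, 2001; Weitzman, 2007). Proposition 2 adds that the mean-field restriction does not remove the divergence. In these models, a finite-valued fixed point of the mean-field updates is therefore not a global maximizer when $\delta\neq0$.

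## 5 Theoretical Guarantees

In this section $\mathcal D$ is convex.

### 5.1 Saddle-Point Inequalities

Equation (4) concerns only one order of optimization. The next result shows that its solution is also a saddle point in the game-theoretic sense. This is a form of the classical duality between exponential utility and entropy (Csiszár, 1975; Föllmer and Schied, 2016, Chapter 3). The proof is the usual first-order argument and needs no minimax theorem.

**Proposition 3.** *Suppose $M_\delta<\infty$ on $\mathcal D$, and let $L(\delta,\rho)=-\mathrm{KL}(\rho,\tilde\pi_\delta)+Z_\delta$. A pair $(\delta^*,\rho^*)\in\mathcal D\times\mathcal M$ satisfies*
$$
L(\delta^*,\rho)\le L(\delta^*,\rho^*)\le L(\delta,\rho^*)\qquad\text{for all }\delta\in\mathcal D,\ \rho\in\mathcal M \tag{7}
$$
*if and only if $\delta^*$ is a Bayesian decision and $\rho^*=\tilde\pi_{\delta^*}$.*

### 5.2 Statistical Consistency

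In their consistency result (Theorem 2), NRV exchange a limit and an $\operatorname{argmin}$ using Prokhorov's theorem, the Arzelà–Ascoli theorem and epi-convergence. This step can be replaced by evaluating one inequality at a midpoint, a special case of the monotonicity argument of Minty (1962).

**Proposition 4.** *Let $\mathcal D$ be compact, and let $\mathcal F_n\subset\mathcal M_1$ be any families. Suppose that, for each $\delta\in\mathcal D$, the function $f_n(\delta,\cdot)$ attains a finite maximum $\mathcal R_n(\delta)$ over $\mathcal F_n$ at some $\hat\rho_n(\delta)$, and that*
$$
\xi_n(\delta):=\mathbb E_{\hat\rho_n(\delta)}[Y]\ \xrightarrow[n\to\infty]{}\ \mu-\lambda\Sigma\delta \tag{8}
$$
*for a fixed vector $\mu$ and a fixed symmetric positive definite matrix $\Sigma$. Then any minimizers $\hat\delta_n$ of $\mathcal R_n$ on $\mathcal D$ converge to the unique maximizer on $\mathcal D$ of the Markowitz criterion $U(\delta)=\mu^\top\delta-\frac\lambda2\delta^\top\Sigma\delta$.*

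NRV also take the maximum to be attained, and (8) is the limit they compute under their Assumption 1. By Proposition 2, attainment fails for the full mean-field family in model (6). Proposition 4 thus simplifies the exchange of limits, but we do not claim their Theorem 2 for those models.

## 6 Conclusion

The min-max formula for the Bayesian portfolio follows by evaluating its inner maximum directly. This requires one scalar inequality and no assumption beyond the existence of the tilted posterior.

**Beyond exponential utility.** The proof never uses the form of $e^{-\lambda\delta^\top Y}$. It applies verbatim to any nonnegative loss whose posterior expectation is positive and finite.

## Appendix A. Difference Between This Proof and the Change-of-Measure Proof

Write $h=-\lambda\delta^\top Y$. Once the cited lemma is unfolded, the earlier proof has five steps:

1. Show that $\mathrm{KL}(\rho,\tilde\pi_\delta)\ge0$, with equality at $\rho=\tilde\pi_\delta$.
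2. Rewrite $Z_\delta-\mathrm{KL}(\rho,\tilde\pi_\delta)$ as $\mathbb E_\rho[h]-\mathrm{KL}(\rho,\pi_n)$, which gives the variational formula.
3. Justify that formula for unbounded $h$. Alquier's lemma is stated for bounded functions.
4. Rewrite $\mathbb E_\rho[h]-\mathrm{KL}(\rho,\pi_n)$ as $Z_\delta-\mathrm{KL}(\rho,\tilde\pi_\delta)$.
5. Use that the logarithm is increasing.

Our proof consists of steps 1 and 5, with step 1 proved in full. The content of step 1 cannot be avoided, since it is the last assertion of Theorem 1 at $\delta=0$, for an arbitrary law $\pi_n$.

Removing steps 2–4 also removes the only integrability issue. Let $d=\lambda=\delta=1$, and let the predictive density be proportional to $e^yy^{-2}$ on $(-\infty,-1]$. Then $M_1<\infty$, and under $\tilde\pi_1$ the return has density $y^{-2}$ on that half-line. Both $\mathbb E_{\tilde\pi_1}[h]$ and $\mathrm{KL}(\tilde\pi_1,\pi_n)$ are infinite. The intermediate expression of steps 2–4 is thus $\infty-\infty$ at the maximizing measure, while the proof in Section 3.1 applies as written.

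## Appendix B. Proofs of the Propositions

### B.1 Proof of Proposition 1

(i) The measures $\pi_n$ and $\tilde\pi_\delta$ have the same null sets, so both sides are $-\infty$ unless $\rho\ll\pi_n$. In that case, $\rho$-almost surely,
$$
\log\frac{\mathrm d\rho}{\mathrm d\tilde\pi_\delta}=\log\frac{\mathrm d\rho}{\mathrm d\pi_n}+\lambda\delta^\top Y+Z_\delta .
$$
The last two terms are $\rho$-integrable, and integrating gives the claim.

(ii) The upper bound is trivial if $M_\delta=\infty$, and otherwise follows from (i) and Theorem 1. For the lower bound, let
$$
M_{\delta,r}=\mathbb E_{\pi_n}\big[e^{-\lambda\delta^\top Y}\mathbf 1_{\|Y\|\le r}\big],
$$
which is finite, and positive for large $r$. The measure $\rho_r$ with $\pi_n$-density $e^{-\lambda\delta^\top Y}\mathbf 1_{\|Y\|\le r}/M_{\delta,r}$ lies in $\mathcal M_1$ and satisfies $f_n(\delta,\rho_r)=\log M_{\delta,r}$. This tends to $\log M_\delta$ by monotone convergence. $\square$

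### B.2 Proof of Proposition 2

Let $G\sim\mathcal N(0,I_d)$, $W\sim\mathcal W(\nu_0,\psi_0)$ and $b$, drawn from its prior, be independent. For $s\ge1$, let $\rho_s$ be the law of
$$
(Y,b,\Lambda)=\big(s(G-\delta),\ b,\ s^{-2}W\big).
$$
This is a product measure in $\mathcal M_1$. Writing $p(H_n)$ for the marginal density of the data, Bayes' rule gives
$$
\log\frac{\mathrm d\rho_s}{\mathrm d\pi_n}=\log p(H_n)+\log\mathcal N(Y;-s\delta,s^2I_d)+\log\frac{\mathcal W(\Lambda;\nu_0,s^{-2}\psi_0)}{\mathcal W(\Lambda;\nu_0,\psi_0)}-\sum_{t=1}^{n+1}\log\mathcal N\big(Y_t;m_t(b),\Lambda^{-1}\big).
$$
Put $v_t=(Y_t-m_t(b))/s$. Up to constants independent of $s$, the last three terms are, respectively,
$$
-d\log s-\tfrac12\|G\|^2,\qquad \nu_0d\log s-\tfrac12(1-s^{-2})\operatorname{Tr}(\psi_0^{-1}W),\qquad\sum_{t=1}^{n+1}\Big(d\log s-\tfrac12\log\det W+\tfrac12v_t^\top Wv_t\Big).
$$
The $v_t$ are independent of $W$, with second moments bounded uniformly in $s\ge1$. Both $W$ and $\log\det W$ are integrable. Taking expectations,
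$$
f_n(\delta,\rho_s)=\lambda s\|\delta\|^2-(\nu_0+n)\,d\log s+O(1)\ \xrightarrow[s\to\infty]{}\ +\infty .
$$
Proposition 1(ii) then gives $M_\delta=+\infty$. $\square$

### B.3 Proof of Proposition 3

By Theorem 1, the left inequality in (7) holds for all $\rho$ exactly when $\rho^*=\tilde\pi_{\delta^*}$. Assume this from now on, so that $L(\delta^*,\rho^*)=Z_{\delta^*}$. If the right inequality holds, then $Z_{\delta^*}\le L(\delta,\rho^*)\le Z_\delta$ for all $\delta\in\mathcal D$, and $\delta^*$ is a Bayesian decision.

Conversely, let $\delta^*$ be a Bayesian decision. Fix $\delta\in\mathcal D$ and put $X=-\lambda(\delta-\delta^*)^\top Y$. Since $\mathcal D$ is convex,
$$
\mathbb E_{\rho^*}\big[e^{tX}\big]=\frac{M_{\delta^*+t(\delta-\delta^*)}}{M_{\delta^*}}\in[1,\infty)\qquad\text{for }0<t\le1 .
$$
The variables $(e^{tX}-1)/t$ are therefore integrable with nonnegative mean, and they decrease to $X$ as $t\downarrow0$. By monotone convergence, $X$ is integrable and $\mathbb E_{\rho^*}[X]\ge0$. Finally, $\log(\mathrm d\rho^*/\mathrm d\tilde\pi_\delta)=Z_\delta-Z_{\delta^*}-X$, so
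$$
L(\delta,\rho^*)=Z_{\delta^*}+\mathbb E_{\rho^*}[X]\ge Z_{\delta^*}.\qquad\square
$$

### B.4 Proof of Proposition 4

For every $\delta\in\mathcal D$,
$$
\mathcal R_n(\delta)\ge\mathcal R_n(\hat\delta_n)\ge f_n\big(\hat\delta_n,\hat\rho_n(\delta)\big)=\mathcal R_n(\delta)+\lambda(\delta-\hat\delta_n)^\top\xi_n(\delta).
$$
By (8), each limit point $a$ of $(\hat\delta_n)$ satisfies $(\delta-a)^\top(\mu-\lambda\Sigma\delta)\le0$ for all $\delta\in\mathcal D$. At $\delta=(a+\gamma)/2$, with $\gamma\in\mathcal D$, the left side equals $\frac12\big(U(\gamma)-U(a)\big)$. Hence $a$ maximizes $U$ on $\mathcal D$. This maximizer is unique by strict concavity, and compactness of $\mathcal D$ gives convergence of the whole sequence. $\square$
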